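# Positive and Negative Feedback for Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger, Ilchmann and Ryan have exhibited a scalar system that is steered to zero, with bounded input, both by a funnel feedback and by its negative. The input enters their system through a function with infinitely many changes of sign. We ask whether a polynomial can do the same. For systems $\dot x=f(p,x)+g(u)$ with $m$ states and $m$ inputs, we require each polarity of that feedback to succeed for every continuous $f$ and every bounded continuous perturbation $p$. A polynomial $g$ with this property exists if, and only if, $m$ is even and at least four. In those dimensions we give an explicit one, of degree 35.

## 1. Polynomial multi-input system

Consider the system
$$\dot x(t)=f(p(t),x(t))+g(u(t)),\qquad x(0)=x^0\in\mathbb R^m, \tag{1.1}$$
with input $u(t)\in\mathbb R^m$. The maps $f$ and $g$ are continuous, and $p$ is a bounded continuous function on $\mathbb R_{\ge0}$ with values in a finite-dimensional space. Norms are Euclidean.

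Fix a continuously differentiable bijection $\varphi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\dot\varphi\le c_\varphi(1+\varphi)$ for some $c_\varphi>0$. The funnel feedback of *polarity* $\eta\in\{-1,+1\}$ is
$$u(t)=-\eta\,\frac{\varphi(t)x(t)}{1-\varphi(t)|x(t)|}. \tag{1.2}$$
Solutions of the closed loop are understood to satisfy $\varphi(t)|x(t)|<1$, so every global solution tends to zero.

**Definition 1.1.** The polarity $\eta$ is *effective* for $g$ if, for all $f$, $p$ and $x^0$, every maximal solution of (1.1)–(1.2) is global and has bounded input.

For $m=1$, Berger, Ilchmann and Ryan [1] show that both polarities succeed when $g(v)=v\sin\ln(1+|v|)$. They acknowledge that this example may seem artificial. It is natural to ask whether the dichotomy between negative and positive feedback returns when $g$ is a polynomial map.

The criterion used in [1] suggests that it does. In its multi-input form (cf. [2]), $\eta$ is a *control direction* if, for each nonempty compact $K$ and some $v^*\in(0,1)$, the function
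$$\chi(s)=\min\{\langle v,f(\rho,\xi)+g(sv)\rangle \mid (\rho,\xi)\in K,\ v^*\le|v|\le1\}$$
satisfies $\sup_{s\ge0}\chi(\eta s)=\infty$. Fix a unit vector $v$ and put $P(s)=\langle v,g(sv)\rangle$. Then $\chi(\pm s)\le C\pm P(s)$ for a constant $C$. A polynomial cannot be unbounded both above and below on $\mathbb R_{\ge0}$, so a polynomial $g$ never has two control directions. Nevertheless, the answer depends on the number of inputs.

**Theorem 1.2.** *There is a polynomial map $g:\mathbb R^m\to\mathbb R^m$ for which both polarities are effective if, and only if, $m$ is even and $m\ge4$.*

The theorem holds for every choice of $\varphi$. Section 2 gives a test for effectiveness and a test for its failure. The first is applied in Section 3 to even $m\ge4$. The second is applied in Section 4 to $m=2$ and in Section 5 to odd $m$.

## 2. Feedback system

From now on $g$ is polynomial. Let $\mathbb B$ be the open unit ball of $\mathbb R^m$ and $S$ its boundary. Define the $C^1$ vector field
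$$F:\mathbb B\to\mathbb R^m,\qquad F(z)=g\Big(\frac z{1-|z|}\Big).$$
With $z=-\eta\varphi x$, the input is $u=z/(1-|z|)$, and for $t>0$ the closed loop reads
$$\dot z=-\eta\varphi\,\big(F(z)+d\big),\qquad d=f(p,x)+\frac{\dot\varphi}{\varphi}\,x. \tag{2.1}$$
Up to the perturbation $d$, reversing the polarity therefore reverses the flow of $F$.

**Proposition 2.1.** *Suppose that, for every $D>0$ and $\rho\in(0,1)$, there is a compact domain $\Omega\subset\mathbb B$ with $C^1$ boundary which contains $\{|z|\le\rho\}$ and whose outward unit normal $\mathbf n$ satisfies $\eta\langle\mathbf n,F\rangle>D$ on $\partial\Omega$. Then $\eta$ is effective.*

*Proof.* Let $x:[0,t_*)\to\mathbb R^m$ be a maximal solution and fix $t_0\in(0,t_*)$. On $[t_0,t_*)$ we have $|x|<1/\varphi(t_0)$ and $0\le\dot\varphi/\varphi\le c_\varphi(1+1/\varphi(t_0))$. Hence $|d|\le D$ there, for some $D$.

Choose $\Omega$ for this $D$ and some $\rho>|z(t_0)|$. By (2.1), $\langle\mathbf n,\dot z\rangle<0$ whenever $t\ge t_0$ and $z(t)\in\partial\Omega$. So $z$ stays in $\Omega$. It follows that $u$ is bounded and, by maximality, that $t_*=\infty$. ∎

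**Definition 2.2.** An *escape curve* of polarity $\eta$ is a $C^1$ curve $z:[0,T)\to\mathbb B$, with $0<T\le\infty$, such that
$$\sup_\tau|z(\tau)|=1,\qquad z'(\tau)+\eta F(z(\tau))\to0\quad\text{as }\tau\to T.$$

**Proposition 2.3.** *If there is an escape curve of polarity $\eta$, then $\eta$ is not effective. Failure already occurs for a drift $p_0(t)x+p_1(t)$ with $p_0$ scalar and $p_0,p_1$ bounded and continuous.*

*Proof.* Put $\tau(t)=\int_1^t\varphi$ and define $t_*\in(1,\infty]$ by $\tau(t_*)=T$. Set $x(t)=-\eta z(\tau(t))/\varphi(t)$ on $[1,t_*)$. Extend $x$ to a $C^1$ function on $[0,t_*)$ with $|x|<1/\varphi(1)$ on $[0,1]$, and define $u$ by (1.2).

Let $p_0(t)$ be the value of $-\dot\varphi/\varphi$ at $\max\{t,1\}$, and put $p_1=\dot x-g(u)-p_0x$ on $[0,t_*)$. For $t\ge1$,
$$p_1(t)=-\eta\,\big(z'+\eta F(z)\big)(\tau(t)),$$
which tends to zero as $t\to t_*$. So $p_1$, extended by zero if $t_*<\infty$, is bounded and continuous. The function $x$ solves the resulting closed loop, and its input is unbounded. ∎

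**Proposition 2.4.** *If $g^{-1}(0)$ is unbounded, then there is an escape curve.*

*Proof.* The semialgebraic set $F^{-1}(0)$ accumulates at $S$. By the curve selection lemma, it contains a $C^1$ arc tending to $S$. Parametrize this arc on $[0,\infty)$ with speed tending to zero. ∎

## 3. Example: both polarities effective for even $m\ge4$

Let $m=2n$ with $n\ge2$, and identify $\mathbb R^m$ with $\mathbb C^n$. Indices run from $1$ to $n$, and $v_0=v_{n+1}=0$. Put
$$W(v)=\sum_k k|v_k|^2,\qquad \omega_k(v)=\sum_{j\ne k}\operatorname{Re}(v_j^2),\qquad a(v)=\sum_{|j-k|=1}\operatorname{Im}(v_j^2)\operatorname{Im}(v_k\bar v_j),$$
where the last sum is over ordered pairs. Define $g=(g_1,\dots,g_n)$ by
$$g_k(v)=|v|^{32}\big(k+i+i\omega_k(v)\big)v_k-|v|^{30}W(v)v_k+|v|^{24}(v_{k-1}-v_{k+1})+|v|^6a(v)v_k. \tag{3.1}$$
In real coordinates, $g$ is an odd polynomial map of degree 35 with integer coefficients.

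**Proposition 3.1.** *For $g$ as in (3.1) and every real $b\ne0$, both polarities are effective for $bg$.*

For $\theta\in S$ and $\lambda>0$ we have
$$g(\sqrt\lambda\,\theta)=\lambda^{33/2}\big(X_\lambda(\theta)+\lambda^{-4}Y(\theta)+\lambda^{-11}a(\theta)\theta\big), \tag{3.2}$$
where
$$X_\lambda(\theta)_k=\big(k-W(\theta)+i+i\lambda\omega_k(\theta)\big)\theta_k,\qquad Y(\theta)_k=\theta_{k-1}-\theta_{k+1}.$$
Both $X_\lambda$ and $Y$ are tangent to $S$. We write $X_\lambda\Psi$ and $Y\Psi$ for the derivatives of a function $\Psi$ along them.

The idea is as follows. Every orbit of $X_\lambda$ approaches one of the $n$ coordinate circles, on which the radial term $a$ vanishes. The field $\lambda^{-4}Y$ displaces these circles slightly. On every displaced circle, the mean of $a$ is to leading order a positive multiple of $\lambda^{-5}\cos\lambda$. We first compute this mean, and then turn it into a pointwise inequality on all of $S$.

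**Proposition 3.2.** *For $c=\pm1$ and $\lambda\ge1$, the equation*
$$\psi'+(c+i\lambda\cos2t)\psi=i\sin2t \tag{3.3}$$
*has a $\pi$-periodic solution $\psi_c$ with $\psi_c=O(1)$ and $\psi_c'=O(\lambda)$, uniformly in $t$. The mean value of $c\psi_c$ is a real number $\beta(\lambda)$, independent of $c$, and*
$$\beta(\lambda)=\frac{\cos\lambda}{\lambda\sinh(\pi/2)}+O(\lambda^{-3/2}).$$

*Proof.* Variation of constants gives the periodic solution
$$\psi_c(t)=\frac{i}{e^{c\pi}-1}\int_0^\pi e^{c\tau+i\lambda\sin\tau\cos(2t+\tau)}\sin(2t+2\tau)\,d\tau .$$
It is bounded independently of $\lambda$, and (3.3) then bounds $\psi_c'$.

The mean over $t$ of $e^{is\cos(2t+\tau)}\sin(2t+2\tau)$ is $iJ_1(s)\sin\tau$, where $J_1$ is the Bessel function. Using the symmetry $\tau\mapsto\pi-\tau$, we find that the mean of $c\psi_c$ is
$$\beta(\lambda)=-\frac1{2\sinh(\pi/2)}\int_0^\pi\cosh(\tau-\tfrac\pi2)\,J_1(\lambda\sin\tau)\sin\tau\,d\tau .$$
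Uniformly for $s>0$, we have $J_1(s)=\sqrt{2/(\pi s)}\cos(s-\frac{3\pi}4)+O(s^{-3/2})$. Since $(\sin\tau)^{-1/2}$ is integrable, the last integral equals
$$\sqrt{\frac2{\pi\lambda}}\int_0^\pi\cosh(\tau-\tfrac\pi2)\sqrt{\sin\tau}\,\cos\big(\lambda\sin\tau-\tfrac{3\pi}4\big)\,d\tau+O(\lambda^{-3/2}).$$
In the integral here, the stationary point $\tau=\pi/2$ contributes $\sqrt{2\pi/\lambda}\cos(\lambda-\pi)+O(\lambda^{-1})$. The rest contributes $O(\lambda^{-1})$, by one integration by parts, because the amplitude is absolutely continuous. The displayed expression is thus $-2\lambda^{-1}\cos\lambda+O(\lambda^{-3/2})$. ∎

**Proposition 3.3.** *Let $\lambda=l\pi$, with $l$ a sufficiently large integer. There is $\Psi\in C^1(S)$ with $\|\Psi\|_{C^1}=O(\lambda^2)$ such that*
$$(-1)^l\big(a+(X_\lambda+\lambda^{-4}Y)\Psi\big)\ge\tfrac14\lambda^{-5}\quad\text{on }S. \tag{3.4}$$

*Proof.* Implied constants depend only on $n$. Put $\sigma=(-1)^l$, $\varepsilon=\lambda^{-4}$ and $X=X_\lambda$. As $\sinh(\pi/2)<3$, Proposition 3.2 gives $\sigma\beta(\lambda)\ge1/(3\lambda)$ for large $l$.

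Write $\theta_j=\varrho_je^{it_j}$, and set
$$e_j=1-\varrho_j^2,\qquad \delta=\Big(\sum_{j<k}\varrho_j^2\varrho_k^2\Big)^{1/2}.$$
Then, for $k\ne j$,
$$\varrho_j^2e_j\le\delta^2,\qquad W=j+O(e_j),\qquad \omega_j=O(e_j),\qquad \omega_k=\cos2t_j+O(e_j). \tag{3.5}$$
Also $X\varrho_j=(j-W)\varrho_j$ and $Xt_j=1+\lambda\omega_j$ wherever $\varrho_j\ne0$. We have
$$XW=2\sum_{j<k}(k-j)^2\varrho_j^2\varrho_k^2\ge2\delta^2,\qquad YW=O(\delta). \tag{3.6}$$
For any smooth $\pi$-periodic $\psi$, the function $\varrho_j^2\psi(t_j)$, extended by zero where $\varrho_j=0$, is $C^1$ with norm $O(\|\psi\|_{C^1})$.

*Step 1: cancelling $a$ near the circles.* For an ordered pair $(j,k)$ with $c=k-j=\pm1$, put
$$\zeta=\theta_k\bar\theta_j,\qquad T_{jk}=\varrho_j^2\psi_c(t_j)\,\zeta .$$
Differentiation, followed by (3.5) and (3.3), gives
$$\begin{aligned}XT_{jk}&=\varrho_j^2\zeta\Big[(1+\lambda\omega_j)\psi_c'(t_j)+\big(c+4(j-W)+i\lambda(\omega_k-\omega_j)\big)\psi_c(t_j)\Big]\\&=i\operatorname{Im}(\theta_j^2)\,\zeta+O(\lambda^2\delta^2).\end{aligned}$$
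Since $Y(\theta)_k=c(\theta_j-\theta_{k+c})$, we have $Y\zeta=c+O(\sqrt{e_j})$. Together with $|\zeta|\le\delta$, this gives
$$YT_{jk}=c\varrho_j^2\psi_c(t_j)+O(\lambda\delta).$$
Define $\Psi_1=\sum_{|j-k|=1}\operatorname{Re}T_{jk}$ and $q_j=\sum_{k:|k-j|=1}(k-j)\operatorname{Re}\psi_{k-j}$. Then $\|\Psi_1\|_{C^1}=O(\lambda)$ and
$$a+X\Psi_1=O(\lambda^2\delta^2),\qquad Y\Psi_1=\sum_j\varrho_j^2q_j(t_j)+O(\lambda\delta). \tag{3.7}$$

*Step 2: averaging along the circles.* The mean of $q_j$ is $\nu_j\beta$, where $\nu_j$ is the number of neighbours of $j$ in $\{1,\dots,n\}$. Since $n\ge2$, every $\nu_j$ is $1$ or $2$. The functions $Q_j(t)=\int_0^t(\nu_j\beta-q_j)$ are $\pi$-periodic with $C^1$ norm $O(1)$. For $\Psi_2=\sum_j\varrho_j^2Q_j(t_j)$, (3.5) gives
$$X\Psi_2=\sum_j\varrho_j^2\big(\nu_j\beta-q_j(t_j)\big)+O(\lambda\delta^2),\qquad Y\Psi_2=O(1). \tag{3.8}$$

*Step 3: absorbing the errors.* Put $\Psi=\Psi_1+\varepsilon\Psi_2+\sigma M\lambda^2W$, with $M>0$. By (3.6)–(3.8), there is a constant $C$, independent of $M$ and $l$, such that
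$$\sigma\big(a+(X+\varepsilon Y)\Psi\big)\ge\varepsilon\sigma\beta+(2M-C)\lambda^2\delta^2-C(1+M)\varepsilon\lambda^2\delta-C\varepsilon^2 .$$
Take $M=(C+1)/2$ and complete the square in $\delta$. The right side is at least
$$\varepsilon\sigma\beta-O(\varepsilon^2\lambda^2)\ge\tfrac13\lambda^{-5}-O(\lambda^{-6}).$$
This proves (3.4) for large $l$. ∎

*Proof of Proposition 3.1.* Take $\lambda=l\pi$ and $\Psi$ as above, and put $\rho_l=\sqrt\lambda/(1+\sqrt\lambda)$. For $z\ne0$ and $\theta=z/|z|$, define
$$V_l(z)=\ln(|z|/\rho_l)+\lambda^{-11}\Psi(\theta).$$
The set $\Omega_l=\{0\}\cup\{V_l\le0\}$ is a compact star-shaped domain with $C^1$ boundary. On $\partial\Omega_l$ we have $|z|=\rho_l+O(\lambda^{-9})$, whereas $1-\rho_l\sim\lambda^{-1/2}$. So, for large $l$, the domain $\Omega_l$ lies in $\mathbb B$ and contains any prescribed compact subset of $\mathbb B$. On its boundary,
$$|\nabla V_l|\le2,\qquad \mu:=\frac{|z|^2}{(1-|z|)^2}=\lambda+O(\lambda^{-15/2}).$$
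Since $F(z)=g(\sqrt\mu\,\theta)$, formula (3.2) gives
$$\langle\nabla V_l,F\rangle=\frac{\mu^{33/2}}{|z|\,\lambda^{11}}\Big[(\lambda/\mu)^{11}a+(X_\mu+\mu^{-4}Y)\Psi\Big]. \tag{3.9}$$
Replacing $\mu$ by $\lambda$ changes the bracket by $O(|\mu-\lambda|\lambda^2)=O(\lambda^{-11/2})$. By (3.4), for large $l$,
$$(-1)^l\langle\mathbf n,F\rangle\ge\tfrac1{10}\sqrt{l\pi}\quad\text{on }\partial\Omega_l .$$
Given $\eta$ and $b$, use those $l$ for which $(-1)^l=\eta\operatorname{sgn}b$, and apply Proposition 2.1 to $bg$. ∎

The construction also has a consequence for autonomous equations.

**Corollary 3.4.** *For every even $m\ge4$, some polynomial vector field on $\mathbb R^m$ has an isolated equilibrium enclosed by a sequence of $C^1$ spheres which shrink to it and are crossed transversally, alternately inward and outward.*

*Proof.* By inspection of (3.1), the field $z\mapsto|z|^{38}g(z/|z|^2)$ is polynomial and vanishes at $0$. This zero is isolated, because $g^{-1}(0)$ is bounded by Propositions 2.3, 2.4 and 3.1. Define $V_l$ with $\rho_l=\lambda^{-1/2}$. On $\{V_l=0\}$, the derivative of $V_l$ along the field is a positive multiple of the bracket in (3.9), now with $\mu=|z|^{-2}=\lambda+O(\lambda^{-8})$. For large $l$ its sign is $(-1)^l$. ∎

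## 4. Obstruction: two inputs

We use desingularization and Dulac's asymptotic theorem in the following form; see [3, 4].

> Suppose that closed orbits of a planar analytic vector field with isolated zeros accumulate on a closed orbit or a polycycle. After finitely many point blow-ups, their lifts accumulate on a closed leaf, or on a polycycle with only elementary singular points, of the lifted foliation. An analytic semi-transversal to it, with parameter $s\ge0$, can be chosen so that the return map is flat, is inverse to a flat map, or has an asymptotic expansion
> $$cs^{\alpha_0}+\sum_{j\ge1}P_j(\ln s)s^{\alpha_j},$$
> where $c>0$, $0<\alpha_0<\alpha_1<\cdots\to\infty$, and the $P_j$ are real polynomials.

**Proposition 4.1.** *If $m=2$, then every polynomial $g$ admits an escape curve.*

*Proof.* Suppose that there is none. Then every orbit of $F$ has compact closure in $\mathbb B$. By Proposition 2.4, the zeros of $F$ lie in a disc $|z|<\rho_0$ with $\rho_0<1$.

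*Step 1: closed orbits accumulate on $S$.* Let $\rho\in(\rho_0,1)$. We claim that the annulus $\mathcal A=\{\rho\le|z|<1\}$ contains a half-orbit. Suppose not, and take $z_j\in\mathcal A$ with $|z_j|\to1$. Follow the orbit of $z_j$ backward until it first meets $|z|=\rho$, at $w_j$. We may assume that $w_j\to w$. The forward orbit of $w$ enters $|z|<\rho$ in finite time. By continuous dependence, for large $j$ the orbit of $w_j$ does so too, while remaining in a fixed compact subset of $\mathbb B$. It therefore cannot reach $z_j$ first, a contradiction.

By the Poincaré–Bendixson theorem, $\mathcal A$ contains a closed orbit. This orbit encloses a zero of $F$, and hence the whole disc $|z|<\rho$. Letting $\rho\to1$, we obtain nested closed orbits $\gamma_j$ converging to $S$.

*Step 2: the return map is the identity to all orders.* Let $q=\deg g$. The field $Z=(1-|z|)^qF$ extends analytically to $\mathbb R^2\setminus\{0\}$. On $S$ it equals the leading homogeneous part of $g$, so it has finitely many zeros there. It has no other zeros near $S$, because $g^{-1}(0)$ is bounded. By Step 1, $S$ is a closed orbit or a polycycle of $Z$.

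Apply the theorem above. Let $\Pi$ be the blow-down map and $R$ the return map, taken in the direction of $F$. The $\gamma_j$ give fixed points $s_j\downarrow0$ of $R$. These exclude the first two alternatives and force the expansion in the third to be $s$. Thus
$$R(s)=s+O(s^N)\quad\text{for every }N. \tag{4.1}$$

*Step 3: a vanishing perturbation causes escape.* Take analytic flow-box coordinates $(y,s)$ at the vertex of the semi-transversal. The semi-transversal is $\{y=0,\ s\ge0\}$, the leaves are $\{s=\text{const}\}$, and $y$ increases along $F$ for $s>0$. The analytic function $1-|\Pi|$ vanishes on $s=0$ and is positive on $s=s_j$. In particular $\Pi(0,s)\in\mathbb B$ for all small $s>0$.

Neither $1-|\Pi|$ nor $|\partial_y\Pi|^2$ vanishes identically. Factoring out the highest power of $s$ from each, we find a compact interval $I$ of positive values of $y$, with nonempty interior, and an integer $L\ge1$ such that
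$$1-|\Pi|\ge s^L,\qquad|\partial_y\Pi|\ge s^L\qquad\text{for }y\in I\text{ and small }s>0 .$$
On this set, $F\circ\Pi=\mu\,\partial_y\Pi$ with $0<\mu=O(s^{-(q+1)L})$. Fix $N>(q+1)L$ and a smooth $\kappa\ge0$ supported inside $I$, with $\int\kappa=1$. The vector
$$d=-\mu\,s^N\kappa(y)\,\partial_s\Pi$$
is $O(s)$, and the orbits of $F+d$ satisfy $ds/dy=-s^N\kappa(y)$.

Start at $\Pi(0,s)$ with $s>0$ small. Follow $F+d$ across $I$, and follow $F$ otherwise, until the semi-transversal is met again. By (4.1), the new parameter is
$$R\big(s-s^N+O(s^{N+1})\big)=s-s^N+O(s^{N+1}).$$
On repetition, the parameters decrease to zero. The resulting $C^1$ curve has $\sup|z|=1$ and $z'-F(z)\to0$. It is an escape curve, contrary to our supposition. ∎

## 5. Obstruction: an odd number of inputs

The next proposition rests on a variant of Gasanov's trajectory selection theorem for even-dimensional spheres [5, Theorem 8.1]. That theorem is also proved by derivative inequalities and transfer to a Hardy field, and no novelty is claimed for this step. We give a proof in the form needed for $F$.

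Let $\mathbb K$ be a maximal Hardy field of germs at $r=+\infty$. It is real closed, contains $\mathbb R(r)$, and is closed under logarithms of positive elements. We use three results.

- **(a)** Let an ordered differential field have a convex valuation ring $\mathcal O$ with maximal ideal $\mathfrak o$. Suppose that $h'>0$ and $e'h/h'\in\mathfrak o$ whenever $h>\mathcal O$ and $e\in\mathcal O$. Such a field is called a pre-$H$-field. It embeds, as an ordered valued differential field, in an $H$-field [6, Section 10.5].
- **(b)** $\mathbb K$ is an existentially closed $H$-field [7], [6, Chapter 16]. In particular, a finite system of algebraic differential equations over $\mathbb K$ that is solvable in an $H$-field extension is solvable in $\mathbb K$.
- **(c)** Over a real closed field, a lower semicontinuous semialgebraic set-valued map on a closed set, with nonempty closed convex values, has a continuous semialgebraic selection [8].

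**Proposition 5.1.** *If $m$ is odd, then every polynomial $g$ admits an escape curve.*

*Proof.* By Proposition 2.4, we may assume that $g^{-1}(0)$ is bounded. Define polynomials over $\mathbb K$ by
$$A(y)=r(1+r)\langle y,g(ry)\rangle,\qquad B(y)=g(ry)-\langle y,g(ry)\rangle y .$$
It suffices to find $\theta\in\mathbb K^m$ with
$$|\theta|^2=1,\qquad A(\theta)\theta'=B(\theta). \tag{5.1}$$
Indeed, the curve $z(r)=r\theta(r)/(1+r)$ then satisfies
$$(1+r)^2\langle\theta,g(r\theta)\rangle\,z'(r)=F(z(r)).$$
The right side is nonzero for large $r$. After reparametrization, $z$ is therefore an orbit of $F$ or of $-F$ tending to $S$.

*Step 1: convex conditions satisfied by the derivation.* For a polynomial $P$ over $\mathbb K$, let $P^\partial$ be obtained by differentiating its coefficients, and put
$$DP(y,v)=P^\partial(y)+\langle\nabla P(y),v\rangle .$$
For polynomials $P,Q$ and elements $\ell>\mathbb R$ of $\mathbb K$, consider the conditions
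$$P(y)=0\ \Longrightarrow\ DP(y,v)=0, \tag{5.2}$$
$$Q(y)\ne0\ \text{ and }\ P(y)/Q(y)\ge\ell\ \Longrightarrow\ (Q\,DP-P\,DQ)(y,v)\ge0. \tag{5.3}$$
All of them hold for $(y,v)=(y,y')$ with $y\in\mathbb K^m$, since a germ in $\mathbb K$ that tends to $+\infty$ is increasing.

Take finitely many of these conditions, including (5.2) for $P=|y|^2-1$. For $y$ in the unit sphere $S_{\mathbb K}$ of $\mathbb K^m$, let $\Phi_0(y)$ be the set of $v$ satisfying them. Then $\Phi_0$ is semialgebraic, and its values are closed convex sets of tangent vectors.

The selection $y\mapsto y'$ is continuous in the order topology. To see this, recall that bounded germs in $\mathbb K$ have derivatives tending to zero. If $\epsilon>0$ tends to zero and $|e|\le\epsilon^2$, then differentiating $e=\epsilon^2(e/\epsilon^2)$ gives $|e'|<\epsilon$.

*Step 2: a continuous semialgebraic selection.* We use Glaeser refinement, as in [8]. Put
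$$\Phi_{j+1}(y)=\{v\in\Phi_j(y)\mid \operatorname{dist}(v,\Phi_j(\tilde y))\to0\text{ as }\tilde y\to y\}.$$
Each $\Phi_j$ is semialgebraic with closed convex values, and $y'\in\Phi_j(y)$ by continuity.

A semialgebraic set-valued map on a nonempty set $E$ is lower semicontinuous outside a subset of smaller dimension. Otherwise, choose semialgebraically a value $v(y)$ witnessing the failure at each bad point $y$. At some bad point, $v$ is defined and continuous on a neighbourhood in $E$, so it is not a witness there.

Let $E_j$ be the closure of $\{y\mid\Phi_{j+1}(y)\ne\Phi_j(y)\}$. Then $\Phi_{j+2}=\Phi_{j+1}$ outside $E_j$. The same holds at each point of $E_j$ where $\Phi_{j+1}|_{E_j}$ is lower semicontinuous. Hence $\dim E_{j+1}<\dim E_j$ as long as $E_j\ne\emptyset$. So some $\Phi_j$ is lower semicontinuous, and (c) gives a continuous semialgebraic selection $w$ of $\Phi_0$.

*Step 3: parity.* The field $B-Aw$ is continuous, semialgebraic and tangent to the even-dimensional sphere $S_{\mathbb K}$. It has a zero, by the hairy ball theorem and Tarski's transfer principle. Thus any finite set of conditions (5.2)–(5.3) is consistent with $|y|^2=1$ and $A(y)v=B(y)$.

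By the compactness theorem, some pair $(y,v)$ in an ordered field extension of $\mathbb K$ satisfies these two equations and all the conditions. Here $A(y)\ne0$. Otherwise $g(ry)=0$, and Tarski's principle would give such a point in $S_{\mathbb K}$, although $g^{-1}(0)$ is bounded.

*Step 4: return to germs.* The coordinates of $v=B(y)/A(y)$ lie in $\mathbb L=\mathbb K(y)$. By (5.2), the derivation of $\mathbb K$ extends to $\mathbb L$ with $y'=v$. By (5.3), $h'\ge0$ whenever $h\in\mathbb L$ is at least some $\ell>\mathbb R$ of $\mathbb K$. Put
$$\mathcal O=\{e\in\mathbb L\mid |e|<\ell\text{ for all }\ell\in\mathbb K\text{ with }\ell>\mathbb R\}.$$
This is a convex valuation ring, and $\mathcal O\cap\mathbb K$ is the ring of bounded germs.

Let $h>\mathcal O$ and $e\in\mathcal O$. Then $h\ge\ell^2$ for some $\ell>\mathbb R$ in $\mathbb K$. Hence $(h/\ell)'\ge0$, so $h'/h\ge\ell'/\ell>0$. Also $\ln\ln\ell\pm e\ge\frac12\ln\ln\ell$, and therefore
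$$|e'|\le\frac{\ell'}{\ell\ln\ell}\le\frac1{\ln\ell}\cdot\frac{h'}h .$$
Since $1/\ln\ell\in\mathfrak o$, the field $\mathbb L$ is a pre-$H$-field. It extends $\mathbb K$ and contains a solution of (5.1). By (a) and (b), so does $\mathbb K$. ∎

*Proof of Theorem 1.2.* For even $m\ge4$, apply Proposition 3.1. For every other $m$, Proposition 4.1 or 5.1 gives an escape curve. By Proposition 2.3, its polarity is not effective. ∎

## 6. Discussion

In Nussbaum's adaptive scheme [9], an oscillating function is part of the controller. In [1], it is part of the plant. In (1.2) and (3.1), neither contains one: the factor $\cos|u|^2$ appears only after averaging over the rotation of the input vector.

Bobieński and Żołądek [10] used the related fact that an integral along periodic orbits, formed from a forced normal motion, can oscillate. They obtained infinitely many limit cycles for a polynomial field in higher dimension. Individual cycles confine nothing outside the plane, however. Proposition 3.1 needs entire separating hypersurfaces, with margins tending to infinity. This is why the drift is arranged to have the same sign on all $n$ circles at once. The correctors $\Psi_1$ and $\Psi_2$ are of the kind usual in averaging theory.

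Section 4 does not use the finiteness theorem for limit cycles of Écalle and Ilyashenko, whose proofs are discussed critically in [11]. A return map that is the identity to all orders suffices, because a small perturbation overrides the flat remainder.

The antecedents of Section 5 are Brunella's theorem that an isolated analytic equilibrium in dimension three is approached by an orbit in one time direction [12], and Gasanov's polynomial version in odd dimensions [5]. Topology alone does not supply an escaping orbit, since there are flows on $\mathbb R^3$ with neither equilibria nor unbounded orbits [13].

The phenomenon is exceptional even where it is possible. Suppose that the leading homogeneous part $\hat g$ of $g$ satisfies $\langle v,\hat g(v)\rangle\ne0$ at some $v\in S$. Then $(1-|z|)^{\deg g}F$ crosses $S$ at $v$, which gives an escape curve. So both polarities can be effective only if $\langle v,\hat g(v)\rangle\equiv0$.

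## 7. Conclusion

For polynomial input maps, the number of inputs decides whether the funnel feedback (1.2) can be effective with both polarities. With two inputs, or an odd number, at least one polarity is defeated by an affine drift with bounded continuous coefficients. With any even number from four upward, the map (3.1) makes both succeed against every continuous drift and every bounded continuous perturbation. The impossibility statements concern this feedback and this robust objective. No claim is made that the degree 35 is minimal.
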